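# A Short Proof of the Guarantee for Efficient Informative Path Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot that monitors a lake or a river must divide a limited budget between moving and measuring. Singh, Krause, Guestrin and Kaiser proposed the algorithm *eSIP* for this task. Their main guarantee is that, on a grid of $N$ cells, it collects a fraction $(1-1/e)/(1+\log_2 N)$ of the optimal information at a bounded increase in cost. We give a short, self-contained proof, for both linear and exponential budget splits. The classical bound for *sequential allocation* is applied at every node of the recursion, and the measurements of the optimal path pay for rounding that path to the grid. No estimate of how many cells a curve can meet is needed. The proof also gives smaller constants, and the guarantee for several robots follows directly.

## 1. Introduction

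Mobile sensors can survey a region too large to cover with fixed instruments, but their batteries limit how far they go and how often they measure. Since nearby measurements carry overlapping information, the value of a path is naturally a submodular function of the locations it visits. Maximizing such a function under a budget is NP-hard.

Singh, Krause, Guestrin and Kaiser (2009) approach the problem by dividing the region into $N$ square cells of width $L$. Their algorithm *eSIP* runs the *recursive-greedy* search of Chekuri and Pál (2005) over cells, and picks measurements greedily inside them. Let each measurement cost $C_{exp}$, and let $\mathcal P^*$ be an optimal path for budget $B$. Their Theorem 5 states that *eSIP* finds a path $\widehat{\mathcal P}$ with

$$
\mathrm I(\widehat{\mathcal P})\ge\frac{1-1/e}{1+\log_2N}\,\mathrm I(\mathcal P^*),
\qquad
C(\widehat{\mathcal P})\le 2\big(2\sqrt2B+4L\big)\Big(1+\frac{\sqrt2L}{C_{exp}}\Big)K. \tag{1}
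$$

Here $K=1$ for linear budget splits and $K=N^{\log_2(3/2)}$ for exponential ones. Their Theorem 1 extends any single-robot guarantee to several robots.

The published proof of (1) has three parts: a geometric count of the cells that a path can meet, an induction for the recursive search, and a second induction on labeled trees for exponential splits. We replace them as follows.

- **The geometric count is dropped.** Rounding a path to the grid adds at most two steps per segment. Every segment but the last ends in a measurement, so these steps can be charged to the sensing cost.
- **The recursion is analyzed by the multi-robot theorem.** A greedy selection is sequential allocation for identical robots, and a split is sequential allocation for two robots. At depth $i$ this gives the ratio $\frac{e}{e-1}+i$.
- **The second induction becomes one inequality** inside the first.

Section 2 defines the problem and Section 3 treats sequential allocation. Section 4 specifies *eSIP*, including the conventions under which we read its pseudocode, and states the main theorem. Section 5 discusses earlier work and Section 6 concludes. All proofs are in the Appendix.

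## 2. The Informative Path Planning Problem

The sensing locations form a finite set $\mathcal V$ in the plane. An $s$–$t$ path $\mathcal P=(s,v_1,\dots,v_m,t)$ of Euclidean length $\ell$ has cost $C(\mathcal P)=\ell+mC_{exp}$, where $C_{exp}>0$. The endpoints are thus sensed for free. We also write $\mathcal P$ for the set of locations on the path.

Given endpoints $s_j,t_j$ for each of $k$ robots, the multi-robot informative path planning (MIPP) problem asks for paths of cost at most $B$ that maximize $\mathrm I(\mathcal P_1\cup\dots\cup\mathcal P_k)$.

### 2.1 Submodularity

The information $\mathrm I$ may be any monotone submodular set function with $\mathrm I(\emptyset)=0$. For such a function $f$, the *residual* given $\mathcal R$ is
$$f_{\mathcal R}(\mathcal A)=f(\mathcal R\cup\mathcal A)-f(\mathcal R).$$
It is again normalized, monotone and submodular, and hence subadditive. For fixed $\mathcal A$, it does not increase as $\mathcal R$ grows. Throughout, $\gamma=e/(e-1)$.

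## 3. Sequential Allocation

Sequential allocation plans for one robot at a time, each time optimizing the residual given the earlier paths. We state its guarantee for arbitrary sets, because we will also use it inside a single robot's search.

**Theorem 1.** *Let $f$ be normalized, monotone and submodular, and let $\eta\ge1$. Given sets $\mathcal P_1,\dots,\mathcal P_k$ and $\mathcal O_1,\dots,\mathcal O_k$, put $\mathcal A_0=\emptyset$, $\mathcal A_j=\mathcal P_1\cup\dots\cup\mathcal P_j$ and $\mathcal O=\mathcal O_1\cup\dots\cup\mathcal O_k$.*

*(a) If $f_{\mathcal A_{j-1}}(\mathcal O_j)\le\eta f_{\mathcal A_{j-1}}(\mathcal P_j)$ for all $j$, then $f(\mathcal O)\le(1+\eta)f(\mathcal A_k)$.*

*(b) If $f_{\mathcal A_{j-1}}(\mathcal O_r)\le\eta f_{\mathcal A_{j-1}}(\mathcal P_j)$ for all $j$ and $r$, then $f(\mathcal O)\le f(\mathcal A_k)/(1-e^{-1/\eta})$.*

Take the $\mathcal O_j$ to be the paths of an optimal MIPP solution. An $\eta$-approximate single-robot planner ensures hypothesis (a), and it ensures (b) when all robots have the same endpoints. Moreover $1/(1-e^{-1/\eta})\le1+\eta$, because $e^{1/\eta}\ge1+1/\eta$. This is Theorem 1 of Singh et al. (2009). The argument we give for it is the classical one (see Section 5.1).

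## 4. Spatial Decomposition

Cover the region by a rectangular grid of $N$ square cells of width $L$, and assign each location to one cell containing it. Let $d(X,Y)$ be the distance between the centers of cells $X$ and $Y$. A *walk* is a sequence of cells in which each *step* moves to a cell sharing a side with the previous one.

### 4.1 The Algorithm

The following procedures are Algorithms 4 and 3 of Singh et al. (2009), the latter for one robot. The first returns a set of at most $b$ locations, together with a *route*, which is a sequence of cells from $X$ to $Y$ containing those locations.

> **Algorithm 1:** *recursive-eSIP*$(X,Y,b,\mathcal R,i)$
>
> 1. If $d(X,Y)>2^iL$, return *infeasible*.
> 2. Form a candidate with route $(X,Y)$ by making $\lfloor b\rfloor$ greedy picks. Each pick takes a location in $X\cup Y$ of largest residual information, given $\mathcal R$ and the earlier picks. If no location remains, it takes nothing.
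> 3. If $i\ge1$, then for every cell $Z$ and every allowed split $b'$ of $b$, compute
>    - $\mathcal S_1\leftarrow$ *recursive-eSIP*$(X,Z,b',\mathcal R,i-1)$,
>    - $\mathcal S_2\leftarrow$ *recursive-eSIP*$(Z,Y,b-b',\mathcal R\cup\mathcal S_1,i-1)$.
>
>    If both calls are feasible, then $\mathcal S_1\cup\mathcal S_2$, with the concatenated route, is a candidate.
> 4. Return a candidate maximizing $\mathrm I_{\mathcal R}$.

> **Algorithm 2:** *eSIP*$(s,t,\widetilde B,\mathcal R)$
>
> 1. For $i=0,\dots,\lfloor\log_2\widetilde B\rfloor$:
>    - Set $B_e\leftarrow\widetilde B-2^i$.
>    - Call *recursive-eSIP*$(X_s,X_t,B_e/C_{exp},\mathcal R\cup\{s,t\},i)$, where $X_s$ and $X_t$ are the cells of $s$ and $t$.
>    - If the call is feasible, go from $s$ to $t$ through the cell centers of its route, with a round trip from the center to each selected location. Shortcut this to an $s$–$t$ path.
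> 2. Return a path found that maximizes $\mathrm I_{\mathcal R}$.

For a single robot, $\mathcal R=\emptyset$. Any further smoothing is allowed if it keeps the locations and does not lengthen the path.

We have fixed two conventions in reading the original pseudocode.

*Endpoints.* Since $s$ and $t$ are sensed for free, they are passed to the search as already observed.

*Units.* The assignment $B_e\leftarrow\widetilde B-2^i$ subtracts a number of steps from a cost, so it depends on the unit of cost. Singh et al. rescale costs without naming the unit, and they count experimental budgets in measurements. We count $b$ in measurements and rescale so that
$$\min\{L,C_{exp}\}=1. \tag{2}$$
Every instance can be rescaled in this way, and (1) is invariant under rescaling. The proof does use this choice. If $L$ were kept as the unit when $C_{exp}<L$, our argument would need an input budget larger by a factor of up to $L/C_{exp}$.

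### 4.2 Budget Splits

*Linear* splits allow every integer $b'\in[0,b]$. *Exponential* splits allow $b'=x$ and $b'=b-x$ for every $x\in\{0,1,2,4,\dots\}$ with $x\le b$.

Put $q=1$ in the linear case and $q=3/2$ in the exponential case. In both cases $K=N^{\log_2q}$.

### 4.3 Algorithmic Guarantees

Each level of recursion adds $1$ to the approximation ratio and multiplies the required number of measurements by $q$.

**Lemma 2.** *Suppose that a walk from $X$ to $Y$ with at most $2^i$ steps visits the cell of every location in $\mathcal O$, and that $b\ge q^i|\mathcal O|$. Then, for every $\mathcal R$, the call recursive-eSIP$(X,Y,b,\mathcal R,i)$ is feasible and returns a set $\mathcal S$ with*
$$\mathrm I_{\mathcal R}(\mathcal O)\le(\gamma+i)\,\mathrm I_{\mathcal R}(\mathcal S).$$

### 4.4 Solving the MIPP Problem

As in the original analysis, the algorithm is run with an enlarged budget.

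**Theorem 3 (main theorem).** *Let $\mathcal P^*$ be any $s$–$t$ path of cost at most $B$, and let $\mathcal R\subseteq\mathcal V$. With $\widetilde B=5KB+2$, eSIP returns a path $\widehat{\mathcal P}$ such that*
$$
\mathrm I_{\mathcal R}(\widehat{\mathcal P})\ge\frac{1-1/e}{1+\log_2N}\,\mathrm I_{\mathcal R}(\mathcal P^*),
\qquad
C(\widehat{\mathcal P})\le(5KB+4L)\Big(1+\frac{\sqrt2L}{C_{exp}}\Big).
$$
*The first inequality also holds with the factor $1/(\log_2N+3.6)$.*

Since $5<4\sqrt2$ and $K\ge1$, the case $\mathcal R=\emptyset$ gives (1) for both kinds of split.

For several robots, run *eSIP* for robot $j$ with $\mathcal R=\mathcal A_{j-1}$. Every path then satisfies the cost bound above, and Theorem 1 applies with $\eta=\gamma(1+\log_2N)$.

## 5. Related Work

### 5.1 Greedy Selection

Theorem 1 and its proof are not new. For $\eta=1$, part (b) is due to Nemhauser, Wolsey and Fisher (1978), and part (a) to Fisher, Nemhauser and Wolsey (1978). Goundan and Schulz (2007) treat approximate greedy steps in general. Blum et al. (2003) proved the multi-path statement for additive rewards.

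### 5.2 Submodular Orienteering

The loss of $1$ per level in Lemma 2 is the idea behind the analysis of Chekuri and Pál (2005). We phrase their inductive step as the two-robot case of Theorem 1.

Rohwedder and Zenklusen (2026) extend recursive greedy to splits into more than two pieces. Rohwedder (2026) obtains a subpolynomial ratio in polynomial time, and Belgi and Nutov (2026) obtain a logarithmic one. These results concern other algorithms, with ratios that depend on numbers of locations rather than cells.

### 5.3 The Analysis of eSIP

The closest work is that of Singh et al. (2009), with its conference version (Singh et al., 2007). We know of no other proof of (1). The algorithm and the accounting for round trips inside a cell are theirs. So is the observation, in their Lemma 7, that rounding up the smaller share of a budget costs a factor $3/2$. We use none of their lemmas.

The main change is the removal of their Lemma 3, which counts the cells met by a path. The recursion needs a bound on the *steps* of a walk, and a walk may have to revisit cells. We bound the steps directly. Revisits can also push the required depth above $\log_2N$, and the additive form of Lemma 2 absorbs this excess.

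## 6. Conclusions and Future Work

The guarantees for one robot and for several robots both follow from sequential allocation, together with an elementary rounding of paths to the grid. In the resulting ratio, greedy selection within cells costs an additive constant rather than the factor $e/(e-1)$. It would be interesting to know whether an equally short argument works when a step is always charged $L$.

## APPENDIX

### Proof of Theorem 1

By monotonicity and subadditivity, for every $j$,
$$f(\mathcal O)-f(\mathcal A_j)\le f_{\mathcal A_j}(\mathcal O)\le\sum_{r=1}^kf_{\mathcal A_j}(\mathcal O_r). \tag{3}$$

(a) Take $j=k$. The $r$th term is at most $f_{\mathcal A_{r-1}}(\mathcal O_r)\le\eta\,(f(\mathcal A_r)-f(\mathcal A_{r-1}))$. These bounds sum to $\eta f(\mathcal A_k)$.

(b) For $j<k$, every term is at most $\eta\,(f(\mathcal A_{j+1})-f(\mathcal A_j))$. Hence
$$f(\mathcal O)-f(\mathcal A_{j+1})\le\Big(1-\frac1{\eta k}\Big)\big(f(\mathcal O)-f(\mathcal A_j)\big).$$
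Iterating gives $f(\mathcal O)-f(\mathcal A_k)\le e^{-1/\eta}f(\mathcal O)$. $\square$

### Proof of Lemma 2

The walk shows that $d(X,Y)\le2^iL$, so the call is feasible. We use induction on $i$, applying Theorem 1 to $f=\mathrm I_{\mathcal R}$.

If $i=0$, then $\mathcal O$ lies in $X\cup Y$. We may assume it is nonempty, and write it as a union of $k=\lfloor b\rfloor$ sets with at most one element each. Every greedy pick gains at least as much as any of these sets would. Theorem 1(b) with $\eta=1$ gives the ratio $\gamma$.

If $i\ge1$, cut the walk at a cell $Z$ into two walks of at most $2^{i-1}$ steps each. Partition $\mathcal O$ accordingly into $\mathcal O_1$ and $\mathcal O_2$. Put $x_j=q^{i-1}|\mathcal O_j|$, so that $b\ge q(x_1+x_2)$. Some allowed split has $b'\ge x_1$ and $b-b'\ge x_2$:

- For linear splits, take $b'=x_1$.
- Exponential splits are symmetric, so assume $x_1\le x_2$. Take the least $b'\in\{0,1,2,4,\dots\}$ with $b'\ge x_1$. Since $x_1$ is zero or at least $1$, we have $b'\le2x_1$. Thus $b-b'\ge\frac32(x_1+x_2)-2x_1\ge x_2$.

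For this $Z$ and $b'$, the induction hypothesis applies to both recursive calls. It gives hypothesis (a) of Theorem 1 for their outputs $\mathcal S_1,\mathcal S_2$, with $\eta=\gamma+i-1$. Therefore
$$\mathrm I_{\mathcal R}(\mathcal O)\le(\gamma+i)\,\mathrm I_{\mathcal R}(\mathcal S_1\cup\mathcal S_2)\le(\gamma+i)\,\mathrm I_{\mathcal R}(\mathcal S). \qquad\square$$

### Proof of Theorem 3

**Cost.** Put $\lambda=1+\sqrt2L/C_{exp}$. By (2), either $L=1$ or $C_{exp}=1$, and in both cases $L\le\lambda$.

A call of depth $i$ returns at most $b$ locations and a route of length at most $2^iL$, since both bounds add under concatenation. Every location is within $L/\sqrt2$ of the center of its cell. So the path built in any iteration $i$ costs at most
$$
2^iL+\frac{B_e}{C_{exp}}\big(C_{exp}+\sqrt2L\big)+\sqrt2L
\;\le\;\lambda\widetilde B+\sqrt2L\;\le\;\lambda(5KB+4L).
$$

**Rounding the optimal path.** Let $\mathcal P^*=(s,v_1,\dots,v_m,t)$ have length $\ell$, so that $\ell+mC_{exp}\le B$. Let $w$ be the least number of steps in a walk from $X_s$ to $X_t$ that visits the cells of all the $v_j$. Then
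$$w\le\sqrt2\,\ell/L+2(m+1)\qquad\text{and}\qquad w\le2N-2.$$
For the first bound, the cells at the ends of a segment with displacement $(\Delta x,\Delta y)$ are at most $(|\Delta x|+|\Delta y|)/L+2$ steps apart. Sum this over the $m+1$ segments. For the second, traverse a spanning tree of the grid from $X_s$ to $X_t$, using each edge at most twice.

Let $i\ge0$ be least with $2^i\ge w$. Either $i=0$ or $2^{i-1}\le w-1$. Hence
$$2^i\le2\sqrt2\,\ell/L+4m+2,\qquad\text{and}\qquad N>2^{i-2}+1\ \text{ if } i\ge1. \tag{4}$$

**The budget suffices.** We have $4+q^i\le5K$. This is clear if $q^i=1$. Otherwise $q=3/2$ and $i\ge1$. Then (4) gives $N\ge2$ and $2^i<4N$, so $4\le\frac83K$ and $q^i\le\frac94K$, and $\frac83+\frac94<5$.

Since $L\ge1$ and $C_{exp}\ge1$, it follows from (4) that
$$2^i+q^imC_{exp}\le2\sqrt2\,\ell+(4+q^i)\,mC_{exp}+2\le5KB+2=\widetilde B.$$
So *eSIP* performs iteration $i$, and does so with $b\ge q^im$.

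**Information.** Put $\mathcal T=\{s,t\}$ and $\mathcal O=\{v_1,\dots,v_m\}$. By Lemma 2, iteration $i$ selects a set $\mathcal S$ with $\mathrm I_{\mathcal R\cup\mathcal T}(\mathcal O)\le(\gamma+i)\,\mathrm I_{\mathcal R\cup\mathcal T}(\mathcal S)$. Adding $\mathrm I_{\mathcal R}(\mathcal T)\le(\gamma+i)\,\mathrm I_{\mathcal R}(\mathcal T)$ gives
$$\mathrm I_{\mathcal R}(\mathcal P^*)\le(\gamma+i)\,\mathrm I_{\mathcal R}(\mathcal S\cup\mathcal T)\le(\gamma+i)\,\mathrm I_{\mathcal R}(\widehat{\mathcal P}).$$

By (4), $i<\log_2N+2$, so $\gamma+i<\log_2N+3.6$. It remains to check that $\gamma+i\le\gamma(1+\log_2N)$, that is, $N\ge2^{i/\gamma}$. This is trivial for $i=0$. For $i=1,\dots,5$, (4) gives $N\ge2,3,4,6,10$ respectively, and these values exceed $1.55^i>2^{i/\gamma}$. For $i\ge6$, it gives $\log_2N>i-2\ge2i/3>i/\gamma$. $\square$
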